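\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\Der}{Der}

\title{Computability of Optimizers on Real Number Machines\\ of Bounded Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimizers of many parametrized problems cannot be approximated on Turing machines, and machines that compute exactly with real numbers have been proposed as a remedy.
We study machines that halt after finitely many steps and may use exact sign tests, algebraic functions of any number of variables, and arbitrary $C^\infty$ functions of at most $k$ variables.
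We prove a dichotomy for minimizing $f-p$ over $[0,1]^d$, where $f$ is a fixed function, real analytic near the cube, and the polynomial $p$ is the input.
If the gradient of $f$ is algebraic, then $k=d$ suffices to find an exact minimizer.
Otherwise, once degree $8k+7$ is allowed, no such machine has a smaller worst-case error in the maximum norm than the one that always outputs the center of the cube.
We also show that $k$ must grow linearly with the problem size to approximately train a single $\tanh$ neuron or solve a concave channel selection problem.
These results come from an identity theorem for compositions of functions of few variables.
It also yields a converse of Tarski's theorem: an o-minimal expansion of the real field that defines a transcendental analytic function, such as the real exponential field, does not eliminate quantifiers in any language of bounded arity.
\end{abstract}

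\section{Introduction}

Lee, Boche and Kutyniok \cite{LBK} showed that, for a range of optimization problems, no Turing machine approximates the optimizer within a certain constant error, even where the optimal value is computable. The cause is a tie between distant solutions. A Turing machine sees only approximations of its input and cannot always tell on which side of the tie the input lies. They point to analog models such as the Blum--Shub--Smale (BSS) machine \cite{BSS}, and they leave open whether stronger models can compute optimizers reliably.

For semialgebraic problems, exact real arithmetic and root finding do remove the obstacle. It is natural to expect that problems involving exponentials or logarithms only require a few more built-in functions. We show that this expectation is false. Already for minimizing $e^x-p(x)$ on an interval, no finite collection of smooth operations is enough.

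\subsection{Optimization Problems}

As in \cite{LBK}, we consider problems of the form
\[
\min_{x\in X}F(x,y)\quad\text{or}\quad\max_{x\in X}F(x,y),
\]
where the parameter $y\in Y\subset\R^m$ is the input. We write $\Opt(y)$ for the set of optimizers. The task is to output, for every $y\in Y$, a point within distance $\alpha$ of $\Opt(y)$. In all our examples the optimal \emph{value} can be approximated to any accuracy by a grid search.

\subsection{Real Number Machines}

Our machines receive $y$ exactly and test signs exactly. They can evaluate every semialgebraic function. In addition, they may use any smooth functions of at most $k$ variables, computable or not, and we call $k$ the \emph{fan-in}. The number of steps must be finite on each input, but it need not be bounded. A BSS machine equipped with finitely many smooth special functions is a machine of this kind, with a fan-in that does not depend on the problem size.

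\subsection{Previous Work}

Non-approximability of optimizers on Turing machines is proved in \cite{LBK} and, for channel capacity, in \cite{BSP}. The lower bounds of \cite{BHV} also apply to BSS machines, but they rely on the input being given inexactly. With exact input, Boche, Fono and Kutyniok \cite{BFK} obtain positive results for inverse problems on BSS machines.

Compositions of functions of few variables are the subject of Hilbert's thirteenth problem \cite{Hilbert}. Ostrowski \cite{Ostrowski} gave an explicit function of two variables that is not a composition of analytic functions of one variable and algebraic functions of any number of variables. We follow him in admitting algebraic functions for free. Further non-representability results are in \cite{Vitushkin,Stepanova}. Some regularity has to be assumed, since by Kolmogorov's theorem \cite{Kolmogorov} addition and continuous functions of one variable generate all continuous functions on a cube. These results concern exact formulas and do not exclude approximation. For instance, the root of a monotone equation can be approximated, and compared exactly with any given number, whether or not it has a formula. To exclude approximation we have to control the \emph{zero sets} of compositions.

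This connects the question to quantifier elimination. Tarski \cite{Tarski} proved it for the real field. Using an example of Osgood \cite{Osgood}, van den Dries \cite{vdD84} showed that it fails whenever everywhere analytic functions, not all semialgebraic, are added. That argument does not cover languages with division or piecewise defined functions. In fact such languages can eliminate quantifiers, also in the presence of $\exp$, when they contain restricted analytic functions of \emph{every} arity \cite{DvdD,DMM}. To our knowledge it was not known whether bounded arity could suffice.

Our proof uses Lie derivatives of K\"ahler differentials in the manner of Ax \cite{Ax}. Its key lemma is a field-theoretic relative of the theorems that a function which is algebraic along enough algebraic curves is algebraic \cite{BM,SS}, and of Campana's construction of quotients by families of subvarieties \cite{Campana}.

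\subsection{Our Contributions}

When the parameter enters the objective linearly, the ties form a union of affine subspaces. Theorem \ref{thm:main} gives an algebraic condition on such a family, which we call $k$-richness, under which a machine of fan-in $k$ cannot distinguish a generic point of the union from its neighbors. We derive four consequences.
\begin{itemize}
\item For $f$ analytic near a cube, the minimizers of $f-p$ can be approximated nontrivially for polynomials $p$ of all degrees, with one bound on the fan-in, if and only if $\nabla f$ is algebraic (Theorem \ref{thm:dichotomy}).
\item Approximately fitting one $\tanh$ neuron with one weight to $m$ real labels requires fan-in at least $m-8$ for suitable sample points (Theorem \ref{thm:nn}).
\item Approximating the optimal joint choice of channel and input, for two binary-input channels, requires fan-in linear in the number of outputs. This problem is concave (Theorem \ref{thm:channel}).
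\item Among o-minimal expansions of the real field with analytic cell decomposition, only the semialgebraic ones eliminate quantifiers in bounded arity (Theorem \ref{thm:qe}).
\end{itemize}

\subsection{Impact of our Results}

\begin{itemize}
\item \textit{Exact arithmetic does not suffice.} The obstruction of \cite{LBK} disappears for linear programs, log-optimal portfolios and ReLU networks with squared loss, as we note in Section \ref{sec:model}. For the problems above, an obstruction remains without any rounding.
\item \textit{Stop criteria.} For sufficiently large instances of these problems, an iterative method built from a fixed finite set of smooth operations has no stopping rule of the same kind that always terminates and guarantees a small distance to an optimizer.
\item \textit{Scope.} The results are worst-case statements about machines that halt on every real input. They do not cover continuous-time devices, whose feedback loops may couple all inputs at once.
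\end{itemize}

\subsection{Outline}

Section \ref{sec:model} defines the machines and Section \ref{sec:main} states the main theorem. Section \ref{sec:app} contains the applications and Section \ref{sec:future} some open questions. The proofs are in Sections \ref{sec:proof} and \ref{sec:proofapp}.

\section{Introduction to Machines of Bounded Fan-In}\label{sec:model}

\subsection{Gates and Machines}

\begin{definition}
Let $k\ge0$ and let $\varphi$ be a $C^\infty$ function on an open subset of $\R^j$. It is an \textbf{algebraic gate} if there is a real polynomial $Q(u,T)$ with
\[
Q(u,\varphi(u))=0\quad\text{and}\quad\partial_TQ(u,\varphi(u))\neq0
\]
on its domain. It is a \textbf{$k$-gate} if it is an algebraic gate or $j\le k$.
\end{definition}

All real constants and the four arithmetic operations are algebraic gates.

\begin{definition}
A \textbf{$k$-machine} is a possibly infinite rooted tree that acts on a list of values, initially $y_1,\dots,y_m$. A computation node has one child and appends the value of a specified $k$-gate at specified entries of the list. A branch node has three children and chooses one according to the sign of a specified entry. A leaf outputs specified entries. The machine \textbf{halts} on $y$ if it reaches a leaf, having used each gate within its domain.
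\end{definition}

Different nodes may use different gates, and no uniformity is required. A machine has only countably many finite paths.

\begin{definition}
A machine \textbf{approximates the optimizer with error $\alpha$} if it halts on every $y\in Y$ and its output $G(y)$ satisfies $\dist(G(y),\Opt(y))\le\alpha$.
\end{definition}

\subsection{Semialgebraic Problems}

Every semialgebraic function $g$ is computed by a $0$-machine. To see this, take the polynomials $Q(u,T)$ in a quantifier-free description of its graph, together with their $T$-derivatives. For each $u$, the number $g(u)$ is a simple root of one of them. The simple roots are covered by the graphs of countably many algebraic gates defined on boxes. The machine tries these in turn until the result passes the test for the graph of $g$.

By semialgebraic choice, a $0$-machine therefore finds an exact optimizer, whenever one exists, if the relation $x\in\Opt(y)$ is semialgebraic. This covers linear programs and ReLU networks with squared loss. It also covers log-optimal portfolios for finitely many positive return vectors, whose optimality conditions are rational.

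\section{Main Results}\label{sec:main}

\begin{definition}
A \textbf{family} of affine subspaces of codimension $c\ge1$ in $\R^m$ consists of a connected open set $\Sigma$ in a Euclidean space, a real analytic map $\xi:\Sigma\to\R^l$, and polynomial maps $A:\R^l\to\R^{c\times m}$ and $b:\R^l\to\R^c$, such that $A(\xi(s))$ has rank $c$ for some $s$. We put
\[
P_s=\{y\in\R^m: A(\xi(s))y=b(\xi(s))\},\qquad
P=\{(y,s): y\in P_s,\ \operatorname{rank}A(\xi(s))=c\},
\]
and call $P$ the \textbf{incidence manifold}.
\end{definition}

The equations can be solved for $c$ of the coordinates of $y$. By analyticity, the functions $y$ and $\xi$ thus satisfy the same polynomial relations on every nonempty open subset of $P$. They generate a field $\R(y,\xi)$, which is purely transcendental over $\R(\xi)$ in the other $m-c$ coordinates. In particular,
\begin{equation}\label{eq:td}
\td\big(\R(y,\xi)/\R(y)\big)\ \ge\ \td\big(\R(\xi)/\R\big)-c .
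\end{equation}
A \emph{copy} of $\xi$ is a tuple $\xi'$ in an extension field of $\R(y)$ that satisfies exactly the same polynomial relations over $\R(y)$ as $\xi$. Fields are \emph{independent} over a common subfield if their transcendence bases over it are jointly algebraically independent.

\begin{definition}
The family is \textbf{$k$-rich} if the following holds. Let $K\supset\R(y)$ be a field and let $\xi',\xi''$ be copies of $\xi$, all in a common field, such that $K$, $\R(y,\xi')$ and $\R(y,\xi'')$ are independent over $\R(y)$. Then the $2c$ rows of $A(\xi')$ and $A(\xi'')$ are linearly independent modulo the span of any $k$ vectors from $K^m$.
\end{definition}

Geometrically, we enlarge the family to its Zariski closure. Richness asks that many members of the enlarged family pass through a generic point, and that two of them are still transversal after $k$ linear constraints have been imposed.

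\begin{definition}
A parameter $y\in Y$ is a \textbf{$\kappa$-jump} if every neighborhood of $y$ contains $y',y''\in Y$ with $\dist(\Opt(y'),\Opt(y''))\ge\kappa$.
\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $P$ be the incidence manifold of a $k$-rich family in $\R^m$.
\begin{enumerate}
\item[(i)] For every $k$-machine, all $(y,s)$ outside a meager subset of $P$ have the following property. If the machine halts on $y$, then all inputs in a neighborhood of $y$ in $\R^m$ follow the same path as $y$.
\item[(ii)] Suppose that $y$ is a $\kappa$-jump of an optimization problem for all $(y,s)$ in a nonempty open subset of $P$. Then no $k$-machine approximates the optimizer with error $\alpha<\kappa/2$.
\end{enumerate}
\end{theorem}

Part (i) is an identity theorem. In our applications the subspaces $P_s$ sweep out only a hypersurface. Still, a composition of $k$-gates that vanishes on them must vanish in a full neighborhood of their generic points, however many gates it uses.

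\section{Applications}\label{sec:app}

\subsection{A Dichotomy for Analytic Objectives}

An analytic function $g$ on a connected open set is \emph{algebraic} if $Q(x,g(x))=0$ for some nonzero real polynomial $Q$, and \emph{transcendental} otherwise.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $f$ be real analytic on an open box containing $[0,1]^d$. Consider
\[
\min_{x\in[0,1]^d} f(x)-p(x),
\]
where the input is the coefficient vector of a polynomial $p$ of degree at most $n$.
\begin{enumerate}
\item[(i)] If $\partial_1f,\dots,\partial_df$ are all algebraic, then for every $n$ a $d$-machine computes an exact minimizer.
\item[(ii)] Otherwise, for $n\ge8k+7$, no $k$-machine approximates the minimizer with error $\alpha<1/2$ in the maximum norm.
\end{enumerate}
\end{theorem}

The constant $1/2$ is sharp, since the center of the cube achieves it. The functions $\log(1+x)$ and $\arctan x$ fall under (i), while $e^x$ and $\sin x$ fall under (ii).

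\subsection{Neural Networks}

The network example in \cite{LBK} uses the ReLU activation and the squared loss, so it is solved by a $0$-machine. With the activation $\tanh$, a single weight is enough for an obstruction.

\begin{theorem}[Single neuron]\label{thm:nn}
Let $\alpha<1/2$ and $m\ge k+9$. There are sample points $a_1,\dots,a_m>0$ such that no $k$-machine, given the labels $y\in\R^m$, approximates the optimizer of
\[
\min_{w\in[1,2]}\ \sum_{i=1}^m\big(\tanh(a_iw)-y_i\big)^2
\]
with error $\alpha$.
\end{theorem}

The bound on $k$ is optimal up to an additive constant. The smallest optimal weight is definable in the real exponential field, so by analytic cell decomposition \cite{vdDM} an $m$-machine computes it exactly.

\subsection{Channel Selection - Information Theory}

Suppose a sender has two channels $W_1,W_2$ with binary input $X$, and the receiver knows which channel $S\in\{1,2\}$ is in use. Let $Z$ be the output. The sender chooses the joint distribution of $(S,X)$ to maximize $I(X;Z\mid S)$. This is a concave function on the simplex in $\R^4$, and its maximum is the larger of the two capacities.

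\begin{theorem}[Channel selection]\label{thm:channel}
If the output alphabet has at least $2k+21$ letters, then no $k$-machine, given $W_1$ and $W_2$, approximates the optimal distribution of $(S,X)$ with error $\alpha<1$ in the $\ell^1$-norm.
\end{theorem}

\subsection{Quantifier Elimination}

We refer to \cite{vdD98} for o-minimal structures. Definable means definable with parameters. We say that an expansion of the real field \emph{eliminates quantifiers in bounded arity} if there is a $k$ such that every definable set has a quantifier-free description in terms of definable functions and relations of at most $k$ variables. This holds, in particular, if quantifiers can be eliminated in some finite language with the same definable sets.

\begin{theorem}[Converse of Tarski's theorem]\label{thm:qe}
An o-minimal expansion of the real field that defines a transcendental analytic function does not eliminate quantifiers in bounded arity. Consequently, an o-minimal expansion with analytic cell decomposition eliminates quantifiers in bounded arity if and only if all its definable sets are semialgebraic.
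\end{theorem}

The first statement applies to the real exponential field and to all its o-minimal expansions. It shows that the unbounded arities in \cite{DvdD,DMM} cannot be avoided.

\section{Future Work}\label{sec:future}

\begin{itemize}
\item \textit{Finite smoothness.} Our proof uses derivatives of all orders. We do not know whether Theorem \ref{thm:main} holds for gates of a fixed class $C^r$, $r\ge1$.
\item \textit{Nonlinear parameters.} Our lower bounds restrict a problem to parameters that enter linearly. A characterization for arbitrary analytic $F(x,y)$ remains open.
\item \textit{Other hardware.} It would be useful to know which resources of a continuous-time device take the place of the fan-in.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We follow a computation gate by gate and show that it never acquires algebraic information about $\xi$ beyond what is contained in $y$. The same induction shows that no computed quantity vanishes on $P$ without vanishing identically.

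\subsection{Facts about Fields}

All fields have characteristic zero. We use the usual transitivity rules for independence and linear disjointness, and the following standard facts \cite[Ch.~VIII]{Lang}, \cite{Kolchin}.
\begin{enumerate}
\item[(F1)] Derivations extend to field extensions. If several fields are independent over $L_0$, then derivations on them that agree on $L_0$ have a common extension to the compositum. An element $a\in L$ is algebraic over $L_0$ if and only if $da=0$ in $\Omega_{L/L_0}$, that is, if and only if $\Der(L/L_0)$ kills $a$.
\item[(F2)] Let $L_0$ be relatively algebraically closed in $L_1$. Then $L_1\otimes_{L_0}L_2$ is a domain for every field $L_2\supset L_0$. If $L_1$ and $L_2$ are independent over $L_0$, they are linearly disjoint over $L_0$.
\item[(F3)] Let $H$ be a set of derivations of $L$. Its field of constants $L^H$ is relatively algebraically closed in $L$. An $H$-stable subfield $L_1$ is linearly disjoint from $L^H$ over $L_1^H$.
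\end{enumerate}
For the last assertion, take a shortest $L_1$-linear relation among constants, normalize one coefficient to $1$, and differentiate.

Fix a $k$-rich family. Let $R_0\subset\R$ be a subfield containing the coefficients of $A$, of $b$, and of generators of the ideal of real polynomial relations of $\xi$. Then $R_0(y,\xi)$ is linearly disjoint from $\R$ over $R_0$. The richness condition remains valid with $R_0$ in place of $\R$. Indeed, given $K,\xi',\xi''$ over $R_0(y)$, adjoin $\R$ independently over $R_0$. This preserves their independence and makes $\xi',\xi''$ copies over $\R(y)$.

\subsection{Functions that are Constant along the Subspaces}

\begin{lemma}\label{lem:key}
Let $K\supset R_0(y)$ be a field with commuting derivations $\partial_1,\dots,\partial_m$ that kill $R_0$ and satisfy $\partial_iy_j=\delta_{ij}$. Suppose that $K$ and $R_0(y,\xi)$ are independent over $R_0(y)$, and put $E=K(\xi)$. For a tuple $u$ of at most $k$ elements of $K$, let
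\[
D=\{v\in K^m: v\cdot\nabla u_i=0\text{ for all }i\},\qquad
C=\{a\in K: v\cdot\nabla a=0\text{ for all }v\in D\}.
\]
Then $A(\xi)$ maps the $E$-span $ED$ onto $E^c$. For every $v\in ED$ with $A(\xi)v=0$ there is a derivation $\theta_v$ of $E$ that equals $v\cdot\nabla$ on $K$ and kills $\xi$. The field $M$ of common constants of all $\theta_v$ is algebraic over $C(\xi)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Two copies.} Let $\bar K$ be the relative algebraic closure of $K$ in $E$. By (F2) we can form the fraction field $\tilde E$ of $E\otimes_{\bar K}E$. We identify $E$ with the first factor and mark the second factor by primes. Write $A=A(\xi)$, $b=b(\xi)$ and $A'=A(\xi')$. The fields $K$, $R_0(y,\xi)$ and $R_0(y,\xi')$ are independent over $R_0(y)$. Richness, applied to the vectors $\nabla u_i$, shows that
\begin{equation}\label{eq:onto}
\tilde ED\to\tilde E^{2c},\qquad v\mapsto(Av,A'v),\qquad\text{is onto.}
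\end{equation}
In particular $A$ maps $ED$ onto $E^c$.

An $R_0$-derivation $\sigma$ of $R_0(\xi)$ extends to $R_0(y,\xi)$ with $y\mapsto v$ if and only if
\begin{equation}\label{eq:lift}
Av=\sigma(b)-\sigma(A)y .
\end{equation}
This holds because $m-c$ coordinates of $y$ are free over $R_0(\xi)$ and the others are determined by $Ay=b$. By (F1), such an extension can be combined with $v\cdot\nabla$ on $K$. The case $\sigma=0$ gives $\theta_v$.

\emph{Step 2: Derivations of $M$.} Let $\mathcal T$ be the space of derivations of $E$ that restrict to $v\cdot\nabla$ on $K$ for some $v\in ED$. It contains $\Der(E/K)$. It is closed under brackets, because the $\partial_i$ commute and a bracket of derivations that kill $u$ again kills $u$. The members of $\mathcal T$ that kill $\xi$ are exactly the $\theta_v$.

Let $\eta_1,\dots,\eta_N$ be a transcendence basis of $R_0(\xi)$ over $R_0$, and let $\sigma_j=\partial/\partial\eta_j$. By Step 1, $\sigma_j$ extends to some $V_j\in\mathcal T$. The brackets $[\theta_v,V_j]$ and $[V_i,V_j]$ lie in $\mathcal T$ and kill $\xi$, so they kill $M$. Hence the $V_j$ map $M$ to itself and commute on it. For $\theta\in\mathcal T$, the derivation $\theta-\sum_j\theta(\eta_j)V_j$ kills $\xi$ as well. Therefore
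\begin{equation}\label{eq:chain}
\theta a=\sum_j\theta(\eta_j)V_ja\qquad(a\in M).
\end{equation}
The same formula holds for derivations $E\to\tilde E$ that restrict to $v\cdot\nabla$ on $K$ with $v\in\tilde ED$, since these are $\tilde E$-linear combinations of members of $\mathcal T$.

Let $C_1\subset M$ be the field of common constants of the $V_j$. By \eqref{eq:chain}, every $a\in C_1$ is killed by $\mathcal T$. So $a$ is algebraic over $K$. Applying an extension of $v\cdot\nabla$, $v\in D$, to its minimal equation shows that the coefficients of that equation lie in $C$. Thus $C_1$ is algebraic over $C$.

\emph{Step 3: $M$ is algebraic over $M'(\xi)$.} For $a\in M$ put
\[
\omega_a=da-\sum_j(V_ja)\,d\eta_j\in\Omega_{E/R_0},
\]
and let $\mathcal W$ be the $E$-span of these forms. By \eqref{eq:chain}, they vanish on $\Der(E/K)$. Hence $\mathcal W$ lies in the subspace $E\otimes_K\Omega_{K/R_0}$ of $\Omega_{E/R_0}$.

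For $\theta\in\Der(E/K)$, consider the Lie derivative given by $\mathcal L_\theta(g\,dh)=\theta(g)\,dh+g\,d(\theta h)$. Using \eqref{eq:chain} and the commutation of the $V_j$ on $M$, we get
\[
\mathcal L_\theta\omega_a
=\sum_i\theta(\eta_i)\Big(d(V_ia)-\sum_j(V_iV_ja)\,d\eta_j\Big)
=\sum_i\theta(\eta_i)\,\omega_{V_ia}.
\]
So $\mathcal W$ is stable under $\mathcal L_\theta$.

Fix a $K$-basis of $\Omega_{K/R_0}$. In this basis $\mathcal L_\theta$ acts by applying $\theta$ to the coordinates. The space $\mathcal W$ is spanned by its nonzero vectors of minimal support, which we normalize to have one coordinate equal to $1$. The derivative of such a vector lies in $\mathcal W$ and has smaller support, so it is zero. By (F1), the coordinates of the vector lie in $\bar K$. It thus has the same image in $\Omega_{\tilde E/R_0}$ under both embeddings of $E$.

It follows that $\mathcal W$ and $\mathcal W'$ span the same subspace of $\Omega_{\tilde E/R_0}$. Since $\eta_j'\in M'$, the space $\mathcal W'$ maps to zero in $\Omega_{\tilde E/M'}$. So $\mathcal W$ does too, and $da=0$ in $\Omega_{\tilde E/M'(\xi)}$ for all $a\in M$. The claim follows from (F1).

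\emph{Step 4: Removing the second copy.} By \eqref{eq:onto} there is $v\in\tilde ED$ that satisfies \eqref{eq:lift} for $\sigma_j$ and has $A'v=0$. By (F1) we obtain a derivation $\tilde V_j$ of $\tilde E$ that equals $v\cdot\nabla$ on $K$, equals $\sigma_j$ on $R_0(\xi)$, and kills $\xi'$. Formula \eqref{eq:chain}, applied to each copy, shows that $\tilde V_j$ agrees with $V_j$ on $M$ and kills $M'$. By (F3), $M$ and $M'C_1$ are linearly disjoint over $C_1$. As $\xi$ lies in $M$, Step 3 now implies that $M$ is algebraic over $C_1(\xi)$, and hence over $C(\xi)$.
\end{proof}

\subsection{Induction over the Gates}

We call a germ \emph{smooth} if for every $r$ it is $C^r$ on some neighborhood, which may depend on $r$. This slight generality is needed for Theorem \ref{thm:qe}. A \emph{chain} at $y_0\in\R^m$ is a finite sequence of germs $g_i=\varphi_i(u^{(i)})$ at $y_0$. Here $u^{(i)}$ is a tuple of coordinates and earlier members of the sequence, and $\varphi_i$ is either a smooth germ in at most $k$ variables or an algebraic gate whose polynomial has coefficients in $R_0$. We restrict germs to $P$ by composing with $(y,s)\mapsto y$.

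\begin{proposition}\label{prop:germ}
Let $(y_0,s_0)\in P$ and let $(g_i)$ be a chain at $y_0$. Let $\mathcal R$ be the $R_0$-algebra of germs on $P$ at $(y_0,s_0)$ generated by $y$, $\xi$ and all $(\partial^\beta\varphi_i)(u^{(i)})$. Assume that
\begin{equation}\label{eq:generic}
\text{every element of $\mathcal R$ that vanishes at $(y_0,s_0)$ is the zero germ on $P$.}
\end{equation}
Then every $g_i$ with $g_i(y_0)=0$ vanishes on a neighborhood of $y_0$ in $\R^m$.
\end{proposition}

\begin{proof}
By \eqref{eq:generic}, $\mathcal R$ generates a field $\mathcal F$ of germs on $P$. Call a ring $K$ of smooth germs at $y_0$ in $\R^m$ \emph{admissible} if
\begin{enumerate}
\item[(a)] $K$ is a field, contains $R_0[y]$, is closed under partial derivatives, and restricts into $\mathcal F$;
\item[(b)] $K$ and $R_0(y,\xi)$ are independent over $R_0(y)$ inside $\mathcal F$.
\end{enumerate}
Restriction is injective on a field, so in (b) we regard $K$ as a subfield of $\mathcal F$. A nonzero element of a field of germs is invertible and does not vanish at the base point. It therefore suffices to find an admissible field containing the chain.

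\emph{The start.} Suppose that a nonzero polynomial $Q(y)$ vanishes on $P$, and take one of least degree. Then $\nabla Q(y)$ is a nonzero vector over $\R(y)$. It lies in the row space of $A(\xi)$, because $Q$ vanishes on the subspaces $P_s$. It then lies in the row spaces of both $A(\xi')$ and $A(\xi'')$ for any two copies, which contradicts richness. So $y_1,\dots,y_m$ are algebraically independent on $P$. By \eqref{eq:generic}, no nonzero polynomial over $R_0$ vanishes at $y_0$, and $R_0(y)$ is admissible.

Now let $K$ be admissible, and let $g=\varphi(u)$ be a member of the chain whose arguments lie in $K$.

\emph{Algebraic gates.} There is $q\in K[T]$ with $q(g)=0$ and $q'(g)(y_0)\ne0$. Write $q=q_1q_2$, where $q_1$ is the minimal polynomial over $K$ of the restriction of $g$. Since $q_1(g)$ vanishes at $y_0$ and $q'(g)$ does not, $q_2(g)$ does not vanish at $y_0$. Hence $q_1(g)=0$ as a germ in $\R^m$. So $K[g]$ is a field, algebraic over $K$. It is closed under partial derivatives by implicit differentiation, and thus admissible.

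\emph{Gates with at most $k$ variables.} We use the notation of Lemma \ref{lem:key}. Let $B$ be the $C$-algebra of germs in $\R^m$ generated by all $(\partial^\beta\varphi)(u)$, and let $L\subset\mathcal F$ be the field generated by the restrictions of its elements.

A nonzero minor with entries in $K$ or $\mathcal F$ is nonzero at the base point. So $u$ has constant rank near $y_0$, and a basis of $D$ spans the tangent spaces of its local fibers. The elements of $B$ are constant on these fibers. By Lemma \ref{lem:key}, $A(\xi(s_0))$ maps the tangent space of the fiber at $y_0$ onto $\R^c$. The implicit function theorem gives two consequences.
\begin{enumerate}
\item[(T1)] For $s$ near $s_0$, the subspace $P_s$ meets the local fiber through $y_0$ at a point near $y_0$.
\item[(T2)] The local fibers through the points of $P_{s_0}$ near $y_0$ fill a neighborhood of $y_0$. Hence an element of $B$ whose restriction to $P$ is zero is itself zero.
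\end{enumerate}

We claim that $L$ and $R_0(\xi)$ are linearly disjoint over $R_0$. Let $e_i\in R_0[\xi]$ be linearly independent over $R_0$, and hence over $\R$. Suppose that $\sum_ih_ie_i=0$ on $P$ with $h_i\in B$. By (T1), $\sum_ih_i(y_0)e_i(s)=0$ for all $s$ near $s_0$. So $h_i(y_0)=0$ for all $i$, and the $h_i$ restrict to zero in the field $\mathcal F$. This proves the claim.

Consequently $L$ and $C(\xi)$ are independent over $C$. By Lemma \ref{lem:key}, so are $L$ and $M$.

Each $\theta_v$ is induced by the vector field $(v,0)$ in the variables $(y,s)$, which is tangent to $P$ because $A(\xi)v=0$. By the chain rule, this vector field acts on $\mathcal F$ and kills $L$. By (F3), $E$ and $LM$ are linearly disjoint over $M$. Transitivity now gives that
\begin{equation}\label{eq:indep}
\text{$L$ and $E$ are independent over $C$.}
\end{equation}
In particular $L$ and $K$ are independent over $C$. Since $C$ is relatively algebraically closed in $K$, they are linearly disjoint over $C$ by (F2).

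Write an element of the ring $K[B]$ as $\sum_ia_ih_i$, with $h_i\in B$ and with $a_i\in K$ linearly independent over $C$. If its restriction to $P$ is zero, then by linear disjointness so is the restriction of each $h_i$. By (T2) all $h_i$ are then zero. So a nonzero element of $K[B]$ restricts to a nonzero element of $\mathcal F$, and is therefore nonzero at $y_0$. It follows that the fractions of $K[B]$ form a field of smooth germs, whose restriction is $KL$. This field contains $g$ and satisfies (a) by the chain rule. By \eqref{eq:indep}, $KL$ and $E$ are independent over $K$. Together with (b) for $K$, this gives (b) for the new field and completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $R_0$ countable and containing the coefficients of the polynomials of all algebraic gates of the machine. For a finite path, let $U\subset\R^m$ be the open set on which the successive gates of the path are defined, ignoring the tests. The generators listed in Proposition \ref{prop:germ} generate a countable $R_0$-algebra of continuous functions on $P\cap(U\times\Sigma)$. The boundary of the zero set of each of these functions is nowhere dense. The union of all these boundaries, over all finite paths, is meager in $P$.

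Let $(y_0,s_0)$ lie outside this union, and suppose that the machine halts on $y_0$. Then \eqref{eq:generic} holds for the chain computed along its path. By Proposition \ref{prop:germ}, each of the finitely many tested values is either nonzero at $y_0$ or zero near $y_0$. So all signs are locally constant, which proves (i).

For (ii), suppose that a $k$-machine has error $\alpha$. By Baire's theorem we can choose $(y_0,s_0)$ as above in the given open set. By (i), the output $G$ is continuous at $y_0$. There are $y',y''$ arbitrarily close to $y_0$ with
\[
\kappa\le\dist(\Opt(y'),\Opt(y''))\le2\alpha+\|G(y')-G(y'')\|.
\]
Hence $\kappa\le2\alpha$.
\end{proof}

\section{Proofs of Applications}\label{sec:proofapp}

We begin with two tools. Let $X\subset\R^d$ be a compact box and let $F(x,y)=\phi_0(x)+\sum_iy_i\phi_i(x)$, with all $\phi_i$ analytic near $X$. For $s=(x_1,x_2)\in(\operatorname{int}X)^2$, the \emph{tie equations}
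\begin{equation}\label{eq:tie}
\nabla_xF(x_1,y)=0,\qquad\nabla_xF(x_2,y)=0,\qquad F(x_1,y)=F(x_2,y)
\end{equation}
are $2d+1$ affine equations for $y$.

\begin{lemma}\label{lem:wells}
Suppose that $F(\cdot,y^*)$ has exactly two minimizers $x_1^*,x_2^*$, both interior and with positive definite Hessian, and that \eqref{eq:tie} has rank $2d+1$ at $s^*=(x_1^*,x_2^*)$. Let $\kappa<\|x_1^*-x_2^*\|$. Then $y$ is a $\kappa$-jump for all solutions $(y,s)$ of \eqref{eq:tie} near $(y^*,s^*)$.
\end{lemma}

\begin{proof}
For $y$ near $y^*$ there is exactly one critical point $x_j(y)$ near $x_j^*$, and by compactness every minimizer is one of these two points. The function $\Delta(y)=F(x_1(y),y)-F(x_2(y),y)$ has gradient $(\phi_i(x_1(y))-\phi_i(x_2(y)))_i$. This is the last row of \eqref{eq:tie}, so it is nonzero. At a nearby solution of \eqref{eq:tie} we have $\Delta(y)=0$. Hence $\Delta$ takes both signs in every neighborhood of $y$, and its sign decides which of the two points is the unique minimizer.
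\end{proof}

\begin{lemma}\label{lem:count}
Suppose that $c=3$, that the $l$ components of $\xi$ are algebraically independent over $\R$, and that the family is not $k$-rich. Then there are a field $L\supset\R$, a copy $\xi'$ and a nonzero $\lambda\in L^3$ such that $\lambda^TA(\xi')$ has entries in $L$ and
\[
\td(L(\xi')/L)\ge l-k-8 .
\]
\end{lemma}

\begin{proof}
Take $K,\xi',\xi''$ violating richness. A nontrivial combination of the six rows equals a combination of $k$ vectors over $K$. After exchanging the copies if necessary, the coefficient vector $\lambda$ of the rows of $A(\xi')$ is nonzero, and we scale one of its entries to $1$. Let $L$ be generated over $K(\xi'')$ by the other $k+5$ coefficients of the relation. By \eqref{eq:td} and independence, $\xi'$ has transcendence degree at least $l-3$ over $K(\xi'')$. Passing to $L$ lowers this by at most $k+5$.
\end{proof}

\subsection{The Dichotomy}

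\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
(i) An algebraic analytic function on an open box is semialgebraic \cite[Prop.~8.1.8]{BCR}. So for each relatively open face of the cube, including the interior and the vertices, the critical sets of the restrictions of $f-p$ form a semialgebraic family in $p$. By semialgebraic triviality \cite[Thm.~9.3.2]{BCR}, there are finitely many semialgebraic maps from the space of inputs to the cube whose values at $p$ meet every connected component of each of these sets. Any two points of a component are joined within it by a piecewise $C^1$ path, so $f-p$ is constant on the component. Every minimizer is critical on its face. Hence one of the finitely many points is a minimizer. The machine computes them, evaluates $f-p$ at each with the gate $f$, and outputs the best one.

(ii) We use Hermite interpolation in the following form. Over any field of characteristic zero, the values and gradients at $J$ distinct points can be prescribed by a polynomial of degree at most $2J-1$. For each point, one multiplies a suitable affine function by the squares of $J-1$ affine functions that vanish at the other points and not at this one.

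The tie equations are
\[
\nabla p(x_1)=\nabla f(x_1),\qquad\nabla p(x_2)=\nabla f(x_2),\qquad p(x_1)-p(x_2)=f(x_1)-f(x_2).
\]
They have rank $c=2d+1$ whenever $x_1\ne x_2$. They form a family over $\Sigma=(0,1)^{2d}$ with
\[
\xi=\big(x_1,\nabla f(x_1),x_2,\nabla f(x_2),f(x_1)-f(x_2)\big).
\]

\emph{Richness.} By assumption $(x_j,\nabla f(x_j))$ has transcendence degree at least $d+1$ over $\R$. The tuples for $j=1,2$ depend on separate variables, so $\td(\R(\xi)/\R)\ge2d+2=c+1$. The tie equations show that $\R(y,\xi)=\R(y,x_1,x_2)$. By \eqref{eq:td}, at least one of the points $x_1,x_2$ is not algebraic over $\R(y)$. Exchanging $x_1$ and $x_2$ maps $P$ to itself and fixes $y$, so neither point is algebraic over $\R(y)$.

Suppose that $K,\xi',\xi''$ and $k$ vectors over $K$ violate richness. Take $k+1$ pairs that are isomorphic to $(\xi',\xi'')$ over $K$ and independent over $K$. Their $2k+2$ copies of $\xi$ contain $4k+4$ points. These points are distinct: within one copy $x_1\ne x_2$, and points of different copies are independent and not algebraic over $K$. Since $n\ge2(4k+4)-1$, Hermite interpolation shows that the rows of all the matrices are jointly linearly independent. But the row space belonging to each pair contains a nonzero vector in the span of the $k$ given vectors. This yields $k+1$ independent vectors in that span, a contradiction.

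\emph{Jumps.} Choose interior points with $\|x_1^*-x_2^*\|_\infty>2\alpha$. Let $h$ be a polynomial of degree at most $3$ that agrees with $f$ to first order at both, and put $q(x)=\|x-x_1^*\|_2^2\,\|x-x_2^*\|_2^2$. By Taylor's theorem, $|f-h|\le\Lambda q$ on the cube for some $\Lambda$. For $p^*=h-(\Lambda+1)q$ we have $f-p^*\ge q$, with equality at $x_1^*$ and $x_2^*$. So Lemma \ref{lem:wells} applies with some $\kappa>2\alpha$, and Theorem \ref{thm:main} finishes the proof.
\end{proof}

\subsection{Neural Networks}

\begin{proof}[Proof of Theorem \ref{thm:nn}]
Take positive numbers $\beta_1,\dots,\beta_m$ that are linearly independent over $\Q$, and put $a_i=\varepsilon\beta_i$ with $\varepsilon>0$ chosen below. We drop the term $\sum_iy_i^2$, which does not affect the optimizer. Then $\phi_0(w)=\sum_i\tanh^2(a_iw)$ and $\phi_i(w)=-2\tanh(a_iw)$.

\emph{Jumps.} Choose $1<w_1^\circ<w_2^\circ<2$ with $w_2^\circ-w_1^\circ>2\alpha$. The odd polynomial
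\[
\psi(w)=w\big(w^2-(w_1^\circ)^2\big)^2\big(w^2-(w_2^\circ)^2\big)^2
\]
has exactly these two minimizers on $[1,2]$, and both are nondegenerate. The functionals $g'(w_1^\circ)$, $g'(w_2^\circ)$ and $g(w_1^\circ)-g(w_2^\circ)$ are independent on the odd polynomials $g$ of degree at most $9$, by Hermite interpolation in the variable $w^2$.

All odd Taylor coefficients of $\tanh$ are nonzero. Inverting the Vandermonde-type matrix $(\beta_i^{2j-1})_{i,j\le5}$, we find linear combinations of $\phi_1,\dots,\phi_5$ that converge in $C^2[1,2]$ to $w,w^3,\dots,w^9$ as $\varepsilon\to0$. Let $\psi_\varepsilon\to\psi$ and $\chi_\varepsilon\to w$ be such combinations. For $\Lambda>0$ and $\tau\in\R$, the function
\[
\Lambda^{-1}\phi_0+\psi_\varepsilon+\tau\chi_\varepsilon
\]
equals $\Lambda^{-1}F(\cdot,y)$ for some $y$. Fix first a small $\tau_0>0$, then a small $\varepsilon$, and then a large $\Lambda$. For $|\tau|\le\tau_0$ this function has nondegenerate local minimizers close to $w_1^\circ$ and $w_2^\circ$, and every global minimizer is one of the two. By continuity, the tie equations have rank $3$ there. The difference of the two values has opposite signs at $\tau=\pm\tau_0$, so it vanishes for some $\tau$. Hence Lemma \ref{lem:wells} applies with some $\kappa>2\alpha$.

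\emph{Richness.} Let $\xi$ consist of $q_i=\tanh(a_iw_1)$ and $r_i=\tanh(a_iw_2)$, $i\le m$. These $2m$ functions are algebraically independent, because they are M\"obius transforms of exponentials of $\Q$-linearly independent linear forms. The tie equations are polynomial in $\xi$, and the $i$th column of $A(\xi)$ is
\[
-2\big(a_i(1-q_i^2),\ a_i(1-r_i^2),\ q_i-r_i\big)^T .
\]
Suppose that the family is not $k$-rich, and take $L,\xi',\lambda$ from Lemma \ref{lem:count}. A nontrivial combination of the three entries of this column is a nonconstant polynomial in $(q_i,r_i)$. So each pair $(q_i',r_i')$ has transcendence degree at most $1$ over $L$. This gives $2m-k-8\le m$, contrary to $m\ge k+9$. Now Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Information Theory}

\begin{proof}[Proof of Theorem \ref{thm:channel}]
Put $n=k+10$ and $a_i=1/i$ for $i\le n$. The $i$th Z-channel maps the input $0$ to $0$, and maps the input $1$ to $1$ with probability $a_i$ and to $0$ otherwise. If the input is $1$ with probability $p$, its mutual information in nats is
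\[
\phi_i(p)=h(a_ip)-p\,h(a_i),
\]
where $h$ is the binary entropy function.

For $t\in(0,1/n)^n$, let $W(t)$ be the channel that uses the $i$th Z-channel with probability $t_i$ and reveals $i$ to the receiver, and that outputs an erasure otherwise. It has $2n+1=2k+21$ outputs, and any further letters are left unused. Its mutual information is $t\cdot\phi(p)$. The entries of $W(t)$ are affine in $t$. It therefore suffices to prove the claim for the pairs $(W(t^1),W(t^2))$, with input $y=(t^1,t^2)$.

Consider the family over $(p_1,p_2)\in(0,1)^2$ given by
\begin{equation}\label{eq:channel}
t^1\cdot\phi'(p_1)=0,\qquad t^2\cdot\phi'(p_2)=0,\qquad t^1\cdot\phi(p_1)=t^2\cdot\phi(p_2).
\end{equation}

\emph{Jumps.} Take $t^1=t^2=t$ and let $p_1=p_2=p\in(0,1)$ achieve the capacity of $W(t)$. The vector $\phi'(p)$ is nonzero, since $\phi_1'$ vanishes only at $1/2$ and $\phi_2'$ only at $2/5$. Moreover $t\cdot\phi'(p)=0<t\cdot\phi(p)$. So $\phi(p)$ and $\phi'(p)$ are independent, and \eqref{eq:channel} has rank $3$ at this solution. By concavity, at all nearby solutions the two channels have the same positive capacity. Replacing $t^1$ by $(1\pm\delta)t^1$ makes either channel strictly better, and every optimal distribution then uses only the better one. Hence these parameters are $2$-jumps in the $\ell^1$-norm.

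\emph{Richness.} Let $\xi$ consist of $p_j$, $\log p_j$ and $\ell_{ij}=\log(1-a_ip_j)$, for $j=1,2$ and $i\le n$. These $l=2n+4$ functions are algebraically independent. Indeed, continuation around a branch point adds an arbitrary multiple of $2\pi\sqrt{-1}$ to one logarithm and fixes all the other functions. The equations \eqref{eq:channel} are polynomial in $\xi$, because
\begin{align*}
\phi_i(p_j)&=-(1-a_ip_j)\ell_{ij}-a_ip_j(\log p_j+\log a_i)-p_jh(a_i),\\
\phi_i'(p_j)&=a_i(\ell_{ij}-\log p_j-\log a_i)-h(a_i).
\end{align*}
Suppose that the family is not $k$-rich. Apply Lemma \ref{lem:count}, and keep the same names for the components of the copy. By the symmetry of the two channels we may assume $(\lambda_1,\lambda_3)\neq0$. Then $\lambda_1\phi_i'(p_1)+\lambda_3\phi_i(p_1)\in L$ for all $i$. The coefficient of $\ell_{i1}$ in this expression is $a_i(\lambda_1+\lambda_3p_1)-\lambda_3$, which vanishes for at most one $i$. So at least $n-1$ of the $\ell_{i1}$ lie in $L(p_1,\log p_1)$. This gives $l-k-8\le l-(n-1)$, contrary to $n=k+10$. Now Theorem \ref{thm:main} applies.
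\end{proof}

\subsection{Quantifier Elimination}

\begin{proof}[Proof of Theorem \ref{thm:qe}]
Let $f$ be definable, analytic and transcendental on an open box $I\subset\R^d$. Fix $k\ge2$ and put $c=2d+2$. Let $y\in\R^m$, $m=c(k+2)$, be the coefficient vector of a polynomial curve $\gamma_y:\R\to\R^c$ of degree at most $k+1$. Consider the family
\[
\gamma_y(\tau)=\big(x_1,f(x_1),x_2,f(x_2)\big),\qquad s=(\tau,x_1,x_2)\in\R\times I\times I .
\]
Its incidence manifold $P$ has dimension $(2d+1)+m-c=m-1$. So the projection $S\subset\R^m$ of $P$ is a definable set with empty interior. We show that $S$ has no quantifier-free description of arity at most $k$.

\emph{Richness.} The $c+1$ components of $\xi=(\tau,x_1,f(x_1),x_2,f(x_2))$ are algebraically independent, and $\R(y,\xi)=\R(y,\tau)$. By \eqref{eq:td}, $\tau$ is transcendental over $\R(y)$. So in the definition of richness, $\tau'$ and $\tau''$ are algebraically independent over $K$.

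Suppose that the rows are dependent modulo $k$ vectors over $K$. Restrict the relation to the coefficients of one component of the curve in which it is nontrivial. We obtain $(\lambda,\mu)\neq0$ with $\lambda g(\tau')+\mu g(\tau'')=0$ for all $g$ in a subspace of $K[T]_{\le k+1}$ of codimension at most $k$. This subspace contains independent polynomials $g_1,g_2$. Then $g_1(\tau')g_2(\tau'')=g_1(\tau'')g_2(\tau')$ is a nontrivial polynomial relation over $K$, a contradiction.

\emph{Terms are smooth at a generic point.} Suppose that $S$ has a quantifier-free description of arity at most $k$. Replacing relations by their characteristic functions, we can write the characteristic function of $S$ as a composition of definable functions of at most $k$ variables. Pass to the reduct generated by the ordered field, $I$, $f$ and these finitely many functions. It is o-minimal and has only countably many $\emptyset$-definable sets.

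By Baire's theorem, choose $(y_0,s_0)\in P$ outside all $\emptyset$-definable nowhere dense subsets of $P$. A $\emptyset$-definable function on $P$ that vanishes at this point then vanishes near it. So \eqref{eq:generic} holds, with $R_0=\Q$, for every chain of $\emptyset$-definable germs.

We claim that every term of the composition agrees near $y_0$ with a member of such a chain. Let $\varphi(u)$ be a term whose arguments have this property. Take a $\emptyset$-definable cell of least dimension containing $u(y_0)$. After splitting the arguments as $u=(u',u'')$, this cell is the graph $u''=\psi(u')$ of a $\emptyset$-definable map on an open set. Put $\tilde\varphi(u')=\varphi(u',\psi(u'))$.

For each $r$, the points near which $\psi$ or $\tilde\varphi$ is not $C^r$ form a $\emptyset$-definable set of smaller dimension \cite[Ch.~7]{vdD98}. By the choice of the cell, $u'(y_0)$ is not among them. So $\psi$ and $\tilde\varphi$ are smooth germs in at most $k$ variables. We append the components of $\psi(u')$ and of $u''-\psi(u')$ to the chain. The latter vanish at $y_0$, so by Proposition \ref{prop:germ} they vanish near $y_0$. Hence $\varphi(u)=\tilde\varphi(u')$ near $y_0$, and the claim follows by induction.

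In particular, the characteristic function of $S$ is continuous at $y_0\in S$. This is impossible because $S$ has empty interior, and the first statement follows.

\emph{The equivalence.} If all definable sets are semialgebraic, Tarski's theorem gives elimination in arity two. Otherwise, take a definable analytic cell in $\R^j$ that is not semialgebraic, with $j$ minimal. Its projection to $\R^{j-1}$ is semialgebraic, so one of the functions that define the cell over this projection is not. In the free coordinates of the projection, this is an analytic function on a connected open semialgebraic set. It is transcendental by \cite[Prop.~8.1.8]{BCR}, so the first statement applies.
\end{proof}

\end{document}
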